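# A short proof of strong duality for geometric optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that a feasible geometric optimization problem has the same optimal value as its dual. Neither a strictly feasible point nor dual feasibility is assumed. Separating a point from a compact convex set produces primal solutions that are almost feasible. An orthogonal projection and a contraction then make them feasible. The theorem is classical, but the proof relies on no other duality theorem, not even Farkas' lemma.

**Keywords.** geometric optimization, strong duality, duality gap, approximate feasibility.

**Contents**

1. Introduction
2. Almost feasible solutions
   - 2.1 A formula for the dual objective
   - 2.2 Finding almost feasible solutions
   - 2.3 Restoring feasibility
3. Deriving the duality theorems
4. Concluding remarks

## 1 Introduction

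We first fix the two problems under study, in the notation of [Gli00]. Let $K=\{1,\dots,r\}$, and let $I=\{1,\dots,n\}$ be partitioned into nonempty classes $I_k$, $k\in K$. We are given a matrix $A\in\mathbb R^{m\times n}$ with columns $a_i$, and vectors $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The primal geometric optimization problem is

$$p^*=\sup\ b^Ty\quad\text{s.t.}\quad G_k(y):=\sum_{i\in I_k}e^{a_i^Ty-c_i}\le 1\quad\forall k\in K. \tag{PG}$$

Writing $s_k(x)=\sum_{i\in I_k}x_i$, its dual is

$$d^*=\inf\ \phi(x):=c^Tx+\sum_{k\in K}\sum_{i\in I_k}x_i\log\frac{x_i}{s_k(x)}\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{DG}$$

Terms with $x_i=0$ are read as zero, and $d^*=+\infty$ if (DG) is infeasible.

Our aim is to prove that $p^*=d^*$ whenever (PG) is feasible. This contains the main theorem of [Gli00], Theorem 3.4, where both problems are assumed feasible. The difficulty is that (PG) need not have a strictly feasible point, and that neither optimum need be attained.

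The result goes back to Duffin, Peterson and Zener [DPZ67]. Later proofs pass through another class of problems. Duffin [Duf70] linearizes the constraints and applies linear duality, while Duffin and Peterson [DP72] study an augmented problem with slack variables. Glineur uses conic duality in [Gli01] and $l_p$-norm duality in [Gli00] (on the latter, see Section 4). The result also follows from the zero-gap theorems of Rockafellar for faithfully convex problems [Roc71] and of Tseng for separable problems [Tse09], once the Lagrangian dual is identified with (DG).

The proof below works directly with (PG) and (DG). Apart from elementary calculus and linear algebra, it uses only the Bolzano–Weierstrass theorem and the strict separation of a point from a compact convex set. It needs no multiplier theorem, theorem of the alternative, error bound or induction, and no preliminary treatment of the strictly feasible case.

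Several of its ideas are not new. The plan of comparing $d^*$ first with almost feasible solutions, and then with feasible ones, is that of the classical subinfimum theory [DPZ67]. Lemmas 2.2 and 2.3 are versions of its two halves. The closest precedent we know for the mechanism of Lemma 2.3 is faithful convexity [Roc71], the property of being either affine or strictly convex along each line. Lemma 2.1 is the standard conjugacy between entropy and the exponential. Moving a feasible point to the origin is familiar from geometric proofs of linear duality, such as [Amb13]. Our contribution is the short direct argument for each of the two halves.

Section 2 proves the three lemmas, and Section 3 deduces weak and strong duality. Section 4 relates the argument to $l_p$-norm approximations.

## 2 Almost feasible solutions

In this section we construct vectors that violate the constraints of (PG) only slightly, and then show how to remove the violation.

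### 2.1 A formula for the dual objective

**Lemma 2.1** *On $\mathbb R^n_+$, the function $\phi$ is positively homogeneous and has closed convex sublevel sets. Moreover, if $y$ is feasible for (PG), then*

$$\phi(x)\ge y^TAx\quad\forall x\ge0. \tag{2.1}$$

*Proof.* For $0\le\xi\le\sigma$ we have

$$\xi\log\frac{\xi}{\sigma}=\sup_{u\in\mathbb R}\ \big(\xi u+\xi-\sigma e^u\big).$$

Indeed, if $\xi>0$ the maximum occurs at $e^u=\xi/\sigma$, and if $\xi=0$ both sides vanish. Summing over $i\in I$ gives

$$\phi(x)=\sup_{u\in\mathbb R^n}\Big[(c+u)^Tx+\sum_{k\in K}s_k(x)\Big(1-\sum_{i\in I_k}e^{u_i}\Big)\Big]\quad\forall x\ge 0.$$

Thus $\phi$ is a supremum of linear functions of $x$, which proves the first claim. The choice $u=A^Ty-c$ gives (2.1). ∎

### 2.2 Finding almost feasible solutions

For the rest of Section 2 we work with problems for which $y=0$ is feasible. A translation will reduce the general case to this one.

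**Lemma 2.2** *Suppose that $0$ is feasible for (PG) and that $0<\gamma<d^*$. For every $\varepsilon>0$ there is a vector $y$ with $b^Ty=\gamma$ and $G_k(y)<e^{\varepsilon}$ for all $k\in K$.*

*Proof.* Define

$$\psi(x)=\phi(x)+\varepsilon\|x\|_1,\qquad X=\{x\ge0:\ \psi(x)\le\gamma\}.$$

On $\mathbb R^n_+$, the function $\psi$ is just $\phi$ with each $c_i$ increased by $\varepsilon$. By Lemma 2.1, it is positively homogeneous and $X$ is closed and convex. Inequality (2.1) with $y=0$ gives $\psi(x)\ge\varepsilon\|x\|_1$, so $X$ is compact.

Since $\gamma<d^*$, the point $b$ lies outside the compact convex set $AX$. Strict separation gives a vector $y$ with

$$y^TAx<b^Ty\quad\forall x\in X.$$

As $0\in X$, we have $b^Ty>0$, and we rescale $y$ so that $b^Ty=\gamma$. For every nonzero $x\ge0$, the vector $\gamma x/\psi(x)$ belongs to $X$. Hence $y^TAx<\psi(x)$ for all such $x$.

Now fix $k\in K$, and take $x_i=e^{a_i^Ty-c_i}$ for $i\in I_k$ and $x_i=0$ otherwise. Then $s_k(x)=G_k(y)$, and

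$$0<\psi(x)-y^TAx=\sum_{i\in I_k}x_i\Big(c_i+\log\frac{x_i}{G_k(y)}+\varepsilon-a_i^Ty\Big)=G_k(y)\big(\varepsilon-\log G_k(y)\big).$$

Therefore $G_k(y)<e^\varepsilon$. ∎

### 2.3 Restoring feasibility

For $0<\theta<1$, the strictly concave function $t\mapsto t^\theta$ lies below its tangent at $t=1$:

$$t^\theta\le 1-\theta+\theta t\quad\forall t\ge0,\qquad\text{with equality only if }t=1. \tag{2.2}$$

This inequality will create slack in a constraint when we contract towards the origin. A projection will take care of the case of equality.

**Lemma 2.3** *Suppose that $0$ is feasible for (PG). Let $\gamma\in\mathbb R$, and let $y_1,y_2,\dots\in\mathbb R^m$ satisfy $b^Ty_j\ge\gamma$ for all $j$ and $\limsup_j G_k(y_j)\le1$ for all $k\in K$. Then $p^*\ge\gamma$.*

*Proof.* For $i\in I_k$ we have $0<e^{a_i^Ty_j}\le e^{c_i}G_k(y_j)$, so these sequences are bounded. Passing to a subsequence, we may assume that $e^{a_i^Ty_j}\to t_i\ge0$ for every $i\in I$. The hypotheses give

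$$\sum_{i\in I_k}e^{-c_i}\le1\quad\text{and}\quad\sum_{i\in I_k}e^{-c_i}t_i\le1\qquad\forall k\in K. \tag{2.3}$$

Let $J=\{i\in I: t_i=1\}$, and let $L$ be the span of the vectors $a_i$, $i\in J$. Write $y_j=z_j+w_j$ with $z_j\in L$ and $w_j\in L^\perp$. For $i\in J$ we have $a_i^Tz_j=a_i^Ty_j\to0$. Since these $a_i$ span $L$, it follows that $z_j\to0$. Consequently

$$e^{a_i^Tw_j}\to t_i\quad\forall i\in I\qquad\text{and}\qquad\liminf_j\, b^Tw_j\ge\gamma.$$

Fix $0<\theta<1$, and consider the $k$-th constraint at the point $\theta w_j$.

- If $I_k\subseteq J$, then $a_i^Tw_j=0$ for all $i\in I_k$, so $G_k(\theta w_j)=G_k(0)\le1$ for every $j$.
- Otherwise $t_i\ne1$ for some $i\in I_k$, and (2.2) and (2.3) give
$$\lim_j G_k(\theta w_j)=\sum_{i\in I_k}e^{-c_i}t_i^\theta<\sum_{i\in I_k}e^{-c_i}(1-\theta+\theta t_i)\le1.$$

As $K$ is finite, $\theta w_j$ is feasible for all large $j$. Hence $p^*\ge\theta\gamma$, and we let $\theta\to1$. ∎

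## 3 Deriving the duality theorems

We now return to arbitrary data $A$, $b$ and $c$.

**Theorem 3.1 (Weak duality)** *Every feasible $y$ of (PG) and every feasible $x$ of (DG) satisfy $b^Ty\le\phi(x)$.*

*Proof.* Substitute $Ax=b$ in (2.1). ∎

**Theorem 3.2 (Strong duality)** *If (PG) is feasible, then $p^*=d^*$ in $\mathbb R\cup\{+\infty\}$. In particular, if (PG) and (DG) are both feasible, their optimal values are finite and equal.*

*Proof.* Let $\bar y$ be feasible for (PG). Replacing $c$ by $c-A^T\bar y$ turns $G_k(y)$ into $G_k(y+\bar y)$, and $\phi(x)$ into $\phi(x)-\bar y^TAx$. This subtracts $b^T\bar y$ from both optimal values. We may therefore assume that $0$ is feasible, so that $p^*\ge0$.

Theorem 3.1 gives $p^*\le d^*$. Suppose that $p^*<\gamma<d^*$ for some real $\gamma$, which is then positive. Lemma 2.2 with $\varepsilon=1/j$ provides vectors $y_j$ with $b^Ty_j=\gamma$ and $G_k(y_j)<e^{1/j}$ for all $k$. Lemma 2.3 then gives $p^*\ge\gamma$, a contradiction. Hence $p^*=d^*$, and this value is finite when (DG) is feasible. ∎

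## 4 Concluding remarks

Two choices keep the proof short. The term $\varepsilon\|x\|_1$ in Lemma 2.2 makes $X$ compact, so we never have to show that a linear image of an unbounded set is closed. In Lemma 2.3 we take limits of the exponential terms, which are bounded even when the vectors $y_j$ are not. An exponent tending to $-\infty$ is then simply the case $t=0$ of (2.2) and needs no separate treatment.

We end with two observations on the $l_p$-norm approximations of [Gli00], which play no part in the proof above. Both rest on an estimate from [Gli00, Lemma 2.1]:

$$e^u<\Big|1+\frac u\alpha\Big|^\alpha+\frac1\alpha\qquad\forall u\le0,\ \alpha>1. \tag{4.1}$$

For $u<-\alpha$, it holds because $e^{-\alpha}<1/\alpha$. For $-\alpha\le u\le0$, it follows from $u^2e^u<1$ and

$$e^{-u}(1+u/\alpha)^\alpha\ge(1-u^2/\alpha^2)^\alpha\ge1-u^2/\alpha.$$

Write $u_i=a_i^Ty-c_i$. Each of the two systems below forces $u_i\le0$ for all $i$, so (4.1) applies to its solutions.

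- The argument of [Gli00] uses the constraints $\sum_{i\in I_k}\big(|1+u_i/\alpha|^\alpha+1/\alpha\big)\le1$, $k\in K$, and asserts that any feasible point of (PG) satisfies them for large $\alpha$. By (4.1), however, they imply $G_k(y)<1$ for all $k$. For the constraint $\frac12e^y+\frac12e^{-y}\le1$, whose feasible set is $\{0\}$, they have no solution for any $\alpha>1$. That step therefore requires a strictly feasible point, which Theorem 3.2 does not.

- The concluding section of [Gli00] considers the constraints $\sum_{i\in I_k}|1+u_i/\alpha|^\alpha\le1$, $k\in K$. It sets them aside, partly because their solutions may be infeasible for (PG). Lemma 2.3 removes this obstacle: *if (PG) is feasible, the supremum $p_\alpha$ of $b^Ty$ under these constraints tends to $p^*$ as $\alpha\to+\infty$.* Indeed, a fixed feasible point of (PG) satisfies them for large $\alpha$, since then $0\le1+u_i/\alpha\le e^{u_i/\alpha}$. Thus $\liminf p_\alpha\ge p^*$. Conversely, their solutions satisfy $G_k(y)\le1+n/\alpha$ by (4.1). After the translation of Section 3, Lemma 2.3 gives $p^*\ge\gamma$ for every real $\gamma<\limsup p_\alpha$.

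## References

[Amb13] G. Ambrus, *Linear programming duality for geometers*, arXiv:1306.4850, 2013.

[DP72] R. J. Duffin and E. L. Peterson, *Geometric programs treated with slack variables*, Applicable Analysis **2** (1972), 255–267.

[DPZ67] R. J. Duffin, E. L. Peterson, and C. Zener, *Geometric programming*, John Wiley & Sons, New York, 1967.

[Duf70] R. J. Duffin, *Linearizing geometric programs*, SIAM Review **12** (1970), 211–227.

[Gli00] F. Glineur, *Approximating geometric optimization with $l_p$-norm optimization*, IMAGE Technical Report 0008, Faculté Polytechnique de Mons, October 2000.

[Gli01] F. Glineur, *Proving strong duality for geometric optimization using a conic formulation*, Annals of Operations Research **105** (2001), 155–184.

[Roc71] R. T. Rockafellar, *Ordinary convex programs without a duality gap*, Journal of Optimization Theory and Applications **7** (1971), 143–148.

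[Tse09] P. Tseng, *Some convex programs without a duality gap*, Mathematical Programming **116** (2009), 553–578.
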